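\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sS}{\mathscr S}
\newcommand{\cE}{\mathcal E}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\bR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

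\begin{document}

\title[TAP equations near a frozen species]{Thouless-Anderson-Palmer equations near a frozen species in the Multi-species Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the Thouless-Anderson-Palmer (TAP) equation of one species in the multi-species Sherrington-Kirkpatrick model can survive the freezing of a distant species. For a connected species graph and a positive external field it cannot: at every temperature, the mean square TAP errors of all species agree up to factors independent of the system size. We then determine how far the failure penetrates into a homogeneous chain of layers, with total coupling variance per spin below $1/8$, attached to a frozen species. With the empirical Onsager term, the limiting error at depth $d$ has exact order $\theta^{2d}$, uniformly in the length of the chain. Here $\theta$ is explicit in terms of the de Almeida-Thouless coefficient of the layers. The variance profile may be indefinite, and the Hamiltonian is not perturbed.
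\end{abstract}

\maketitle

\section{Introduction and Main results}

In the multi-species Sherrington-Kirkpatrick (MSK) model~\cite{BCMT}, the variance of a coupling depends on the types of the two spins that it joins. Wu~\cite{Wu} proved that at high temperature each species satisfies its own TAP equation. This equation involves only the species itself and its neighbors. The hypothesis, on the other hand, is a spectral condition on the entire model. It is therefore natural to ask whether the equation is local. If a species and all species near it are weakly coupled, does its TAP equation hold when a remote species is in the glassy phase? We show that it does not, and we find the size of the error in a layered model. We begin with the notation.

\subsection{MSK model}
Let $\sS$ be a finite set of species, and partition $\{1,\dots,N\}$ into sets $I_s$, $s\in\sS$, with $|I_s|=\lambda_sN+O(1)$ and $\lambda_s>0$. The Hamiltonian on $\{-1,+1\}^N$ is
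\[
H_N(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i .
\]
The couplings $J_{ij}=J_{ji}$, $i<j$, are independent centered Gaussians with variance $S_{ij}=\beta^2\Delta_{st}^2/N$ for $i\in I_s$, $j\in I_t$. We put $J_{ii}=S_{ii}=0$. The symmetric matrix $\Delta^2=(\Delta^2_{st})$ is the variance profile, and we write
\[
A:=\beta^2\Delta^2\Lambda,\qquad \Lambda:=\diag(\lambda_s).
\]
Write $s\sim t$ if $\Delta^2_{st}>0$, where $s=t$ is allowed. \emph{Throughout the paper we assume that $\beta,h>0$, that $\Delta^2\ne0$, and that the graph $(\sS,\sim)$ is connected.} No definiteness of $\Delta^2$ is assumed. At $h=0$ all magnetizations vanish and the TAP equations are trivial.

Let $\la\cdot\ra$ be the average under the Gibbs measure proportional to $e^{H_N}$, and let $\nu=\E\la\cdot\ra$. The overlap vector $R_{\ell\ell'}$ of two replicas has entries $R^{(s)}_{\ell\ell'}=|I_s|^{-1}\sum_{i\in I_s}\sigma^\ell_i\sigma_i^{\ell'}$. Set $m_i=\la\sigma_i\ra$, $C_{ij}=\la\sigma_i\sigma_j\ra-m_im_j$, and
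\[
\delta_{st}:=\frac1{|I_s||I_t|}\sum_{i\in I_s,\,j\in I_t}\E C_{ij}^2,
\qquad
\delta_N:=\frac1{N^2}\sum_{i,j}\E C_{ij}^2 .
\]
Thus $N\delta_N$ is the spin glass susceptibility. We call a species $s$ \emph{frozen} if $\liminf_N\delta_{ss}>0$.

With $\eta$ a standard Gaussian, the replica symmetric equations are
\begin{equation}\label{eq:rs}
q_s=F((Aq)_s),\quad s\in\sS,\qquad\text{where }F(x):=\E\tanh^2(h+\eta\sqrt x).
\end{equation}
They have a unique solution $q\in[0,1]^\sS$; see Lemma~\ref{lem:fixed}.

\subsection{TAP equations}
The equations of~\cite{TAP} assert that
\[
e_i(b):=m_i-\tanh\Big(\sum_jJ_{ij}m_j+h-b\,m_i\Big)
\]
is small for a suitable Onsager coefficient $b$. For $i\in I_s$ there are two usual choices, the deterministic one used in~\cite{Wu} and the empirical one:
\[
b_s:=(A(\one-q))_s,\qquad \hat b_i:=\sum_jS_{ij}(1-m_j^2).
\]
We measure the errors by $\cE_s(b):=\E e_i(b)^2$ for a constant $b$, and by $\hE_s:=\E e_i(\hat b_i)^2$.

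For the SK model at high temperature the equations were proved by Talagrand~\cite{Tal}, Chatterjee~\cite{Cha} and Adhikari et al.~\cite{ABSY}. Auffinger and Jagannath~\cite{AJ} proved low temperature versions inside the pure states of generic models. Wu's theorem rests on the overlap concentration of Dey and Wu~\cite{DW}. Hachem~\cite{Hac} obtained the cavity form of the equations for general variance profiles whose row sums are all below $\log2$. Upper bounds on TAP residuals in planted SK models appear in recent work on sampling~\cite{DHMR,HLY}. These results bound the error from above, while our question also requires lower bounds.

The free energy of non-convex MSK models is the subject of~\cite{CIM,BM}. The work closest to our question concerns simultaneous replica symmetry breaking, proved by Bates and Sohn~\cite{BS} for convex spherical models and by Chen and Mourrat~\cite{CM} for non-spherical, possibly non-convex ones; see also~\cite{Kim}. In~\cite{CM} it is shown that the critical points describing the limiting overlap of a slightly perturbed model break the symmetry in all coupled species at once. Inequality~\eqref{eq:harnack} below is a quantitative counterpart, at finite $N$ and without perturbation, though it says nothing about the number of levels of breaking. We are not aware of an earlier rigorous determination of the rate at which the breaking decays from one species to the next.

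\subsection{Main results}
We first recall the high temperature result. Let $\rho(A)$ be the spectral radius of $A$.

\begin{thm}[{\cite[Theorem 1.2]{Wu}}]\label{thm:wu}
Suppose that $\rho(A)<1/8$, or that $\rho(A)<1/4$ and $\Delta^2$ is positive semi-definite. Then $\E e_i(b_s)^{2k}=O(N^{-k})$ for all $s\in\sS$, $i\in I_s$ and integers $k\ge1$.
\end{thm}

Our first theorem gives the order of the error at every temperature.

\begin{thm}\label{thm:all}
Let $\beta,h>0$ and let the species graph be connected. There is a constant $K$, depending on the model but not on $N$, such that for all large $N$ and all $s\in\sS$,
\[
K^{-1}\delta_N\le\hE_s\le K\delta_N,\qquad
K^{-1}\delta_N\le\cE_s(b_s)\le K\delta_N,\qquad
\delta_N\ge (KN)^{-1}.
\]
For each $B<\infty$ there is also $K_B$ such that $\cE_s(b)\ge\delta_N/K_B$ for all $|b|\le B$. Moreover, along any subsequence, $\delta_N\to0$ if and only if $\nu(|R_{12}-q|^2)\to0$.
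\end{thm}

So the TAP equation of a single species implies the equations of all the others, with the same rate, and it implies overlap concentration. In particular one frozen species makes every equation fail. By Jensen's inequality, the theorem also shows that the rate in Theorem~\ref{thm:wu} is optimal for every $k$.

The constant in Theorem~\ref{thm:all} depends on the whole species graph. This leaves room for an approximate form of locality.

\begin{thm}\label{thm:local}
Let $\alpha<1/8$ and $d\ge1$. Suppose that $(A\one)_t\le\alpha$ for all species $t$ at graph distance less than $d$ from $s$. Then, with $K$ depending only on $h$,
\[
\limsup_{N\to\infty}\big(\hE_s+\cE_s(b_s)\big)\le K(8\alpha)^{2d}.
\]
\end{thm}

Our main result identifies the true decay in a layered geometry. Fix $\kappa>0$ and $\kappa_0\ge0$. We say that the species $1,\dots,L$ form a \emph{chain attached to the species $0$} if
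\begin{equation}\label{eq:chain}
(Ax)_d=\kappa x_{d-1}+\kappa_0x_d+\kappa x_{d+1}\qquad\text{for }1\le d\le L\text{ and all }x\in\bR^\sS,
\end{equation}
with the convention $x_{L+1}=0$. The rest of the model is arbitrary. Put $\alpha=2\kappa+\kappa_0$ and assume $\alpha<1/8$. Let $q_*$ solve $q_*=F(\alpha q_*)$, and define $\gamma$ and $\theta\in(0,1)$ by
\begin{equation}\label{eq:theta}
\gamma:=\E\sech^4(h+\eta\sqrt{\alpha q_*}),\qquad
\gamma\big(\kappa_0+\kappa(\theta+\theta^{-1})\big)=1 .
\end{equation}

\begin{thm}\label{thm:main}
Let $h>0$, and assume~\eqref{eq:chain} with $2\kappa+\kappa_0<1/8$.
\begin{enumerate}
\item There is $K=K(h,\kappa,\kappa_0)$ such that for all $1\le d\le L$,
\[
\limsup_{N\to\infty}\hE_d\le K\theta^{2d},\qquad
\limsup_{N\to\infty}\cE_d(b_d)\le K\theta^{d}.
\]
\item Suppose that the species $0$ is frozen, with $\liminf_N\delta_{00}\ge\omega>0$. There is $c=c(h,\kappa,\kappa_0,\omega)>0$ such that for all $1\le d\le L$,
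\[
\liminf_{N\to\infty}\hE_d\ge c\,\theta^{2d},\qquad
\liminf_{N\to\infty}\ \inf_{|b|\le1}\cE_d(b)\ge c\,\theta^{2d}.
\]
\end{enumerate}
\end{thm}

The constants do not depend on $L$, and the rate $\theta$ does not depend on the frozen part of the model. The spectral radius of the block of $A$ indexed by the chain increases to $\alpha$ as $L\to\infty$. Hence our hypothesis is essentially the condition of Theorem~\ref{thm:wu} for indefinite models, imposed on the chain alone. The number $\alpha\gamma$ is the de Almeida-Thouless parameter~\cite{AT} of the infinite chain, and~\eqref{eq:theta} has a root in $(0,1)$ exactly when $\alpha\gamma<1$. We do not prove the theorem in that larger region. Note also that the two bounds match for the empirical coefficient, but not for $b_d$.

The next proposition shows that the hypothesis in part (2) can be met uniformly in $L$.

\begin{prop}\label{prop:frozen}
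There are $\Theta_0\ge1$ and $c>0$, depending only on $h$, with the following property. If $\Theta:=A_{00}\ge\Theta_0$ and $(A\one)_0\le2\Theta$, then $\liminf_N\delta_{00}\ge c\,\Theta^{-2}$.
\end{prop}

\begin{ex}[Two species]
In the bipartite model, the two TAP equations have the same order of accuracy at every temperature and for any proportions $\lambda_1,\lambda_2$. Connectedness is needed. Take two independent SK models, one covered by Theorem~\ref{thm:wu} and the other by Proposition~\ref{prop:frozen}. Then the first equation holds and the second fails.
\end{ex}

\begin{ex}[Deep Boltzmann machine with one frozen layer]
Take layers $0,\dots,L$ of equal proportions, $\kappa<1/16$, and
\[
A=\begin{pmatrix}\Theta&\kappa&&\\ \kappa&0&\ddots&\\ &\ddots&\ddots&\kappa\\ &&\kappa&0\end{pmatrix}.
\]
If $\Theta=0$, every $\hE_d$ has order $1/N$. If $\Theta\ge\Theta_0$, no $\hE_d$ tends to zero. For $d\ge1$ its limit points then lie in $[c\,\theta^{2d},K\theta^{2d}]$, where $c,K$ do not depend on $d$ or $L$, and
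\[
\theta=\frac{1-\sqrt{1-4\gamma^2\kappa^2}}{2\gamma\kappa}.
\]
\end{ex}

\section{Proof of main results}

The key ingredient is an estimate for one spin attached to an arbitrary system. It replaces the central limit theorem for the cavity field in~\cite{Tal,Wu}. It is two-sided and needs no assumption on the temperature. We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|_p$ for $L^p$ norms. The constant $K$ may change from line to line.

Let $\mu$ be a probability measure on a finite set $\Omega$, and let $v:\Omega\to\bR^n$ satisfy $|v|^2\equiv a$. Let $z$ be a standard Gaussian vector in $\bR^n$. In the next theorem, $\la\cdot\ra$ and $\Cov$ refer to the probability measure on $\{-1,+1\}\times\Omega$ proportional to $e^{\eps(h+z\cdot v)}\mu$, where $\eps$ is the first coordinate. Put
\[
m=\la\eps\ra,\quad u=\la v\ra,\quad e(b)=m-\tanh(z\cdot u+h-bm),\quad
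\Sigma=\Cov_\mu(v),\quad \zeta=|\Sigma| .
\]

\begin{thm}\label{thm:key}
Let $h>0$ and $B<\infty$. There is $K=K(h,B)$ such that, whenever $a\le B$ and $|b|\le B$,
\begin{gather}
K^{-1}\zeta^2\le\E|\Cov(v)|^2\le K\zeta^2,\label{eq:key1}\\
K^{-1}\zeta^2\le\E e(a-|u|^2)^2\le K\zeta^2,\label{eq:key2}\\
\E|\Cov(\eps,v)|^2\ge K^{-1}\zeta^2,\label{eq:key3}\\
\E e(b)^2\ge K^{-1}\zeta^2.\label{eq:key4}
\end{gather}
\end{thm}

It has the following consequence for the MSK model. For $i\in I_s$ define $Y_s\ge0$ by
\[
Y_s^2:=\sum_{j,k}S_{ij}S_{ik}\E C_{jk}^2 .
\]

\begin{cor}\label{cor:key}
Let $(A\one)_s<B$ and $|b|\le B$. For $i\in I_s$ and large $N$, with $K=K(h,B)$,
\[
K^{-1}Y_s^2\le\hE_s\le KY_s^2,\qquad \cE_s(b)\ge K^{-1}Y_s^2,\qquad
\sum_jS_{ij}\E C_{ij}^2\ge K^{-1}Y_s^2 .
\]
\end{cor}

\begin{proof}
Condition on the couplings that do not involve $i$, and let $\mu$ be the Gibbs measure of the system with the spin $i$ removed. Write $J_{ij}=\sqrt{S_{ij}}\,z_j$, $v=(\sqrt{S_{ij}}\,\sigma_j)_{j\ne i}$ and $\eps=\sigma_i$. Then $\la\cdot\ra$ is the full Gibbs measure, $a=(A\one)_s+O(1/N)$, $e(b)=e_i(b)$ and $a-|u|^2=\hat b_i$. Also $|\Cov(v)|^2=\sum_{j,k}S_{ij}S_{ik}C_{jk}^2$ and $|\Cov(\eps,v)|^2=\sum_jS_{ij}C_{ij}^2$. Apply Theorem~\ref{thm:key} and average over $\mu$.
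\end{proof}

We refer to this choice of $\mu,v,z,\eps$ as the \emph{cavity at $i$}. Before proving Theorem~\ref{thm:key} we need two facts about the operator $\cL=z\cdot\nabla-\tr\nabla^2$. The first combines Meyer's inequality with the Gaussian $L^p$ Poincar\'e inequality for vector valued functions.

\begin{lem}[{\cite[Section 1.5]{Nua}, \cite{Pis}}]\label{lem:meyer}
Let $2\le p<\infty$, and let $w$ be smooth with bounded Hessian, $\E w=0$ and $\E\nabla w=0$. Then $\|w\|_p+\|\nabla w\|_p+\|\cL w\|_p\le K_p\|\nabla^2w\|_p$, where $K_p$ depends only on $p$.
\end{lem}

The second fact allows a bounded drift of any size. Its proof is the slicing argument of Bottaro and Marina~\cite{BoM}, with the logarithmic Sobolev inequality in place of the Sobolev inequality.

\begin{lem}\label{lem:drift}
Let $w$ be real analytic with bounded first and second derivatives, and let $V$ be a measurable vector field with $|V|\le M$. Then $\|\nabla w\|_2\le K\|\cL w+V\cdot\nabla w\|_2$, where $K$ depends only on $M$.
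\end{lem}

\begin{proof}
We may assume that $M\ge1$ and that $w$ is not constant, so that its level sets are null. Fix an integer $k$ with $\log(2k)\ge16M^2$. Choose $t_0<t_1<\dots<t_k=\infty$, with $t_0$ a median of $w$, such that each set $E_j=\{t_j<w<t_{j+1}\}$ has probability $1/(2k)$. Put
\[
U_j=\min\{(w-t_j)_+,\,t_{j+1}-t_j\},\qquad x_j=\|\nabla U_j\|_2=\|1_{E_j}\nabla w\|_2 .
\]
Since $U_j$ vanishes with probability at least $1/2$, we have $(\E U_j)^2\le\frac12\E U_j^2$. The Poincar\'e inequality then gives $\E U_j^2\le2x_j^2$. The entropy inequality and the logarithmic Sobolev inequality give
\[
\log(2k)\,\E U_j^21_{E_j}\le\operatorname{Ent}(U_j^2)+\E U_j^2\cdot\log\E(2k)^{1_{E_j}}\le4x_j^2 .
\]
Hence $\|U_j1_{E_j}\|_2\le x_j/(2M)$. With $f=\cL w+V\cdot\nabla w$, integration by parts yields
\[
x_j^2=\E U_j\cL w\le\E U_jf+M\sum_{l\ge j}\E U_j1_{E_l}|\nabla w|
\le\sqrt2\,x_j\|f\|_2+\frac{x_j^2}2+\sqrt2\,Mx_j\sum_{l>j}x_l .
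\]
By downward induction, $x_j\le K\|f\|_2$ for every $j$. This bounds $\nabla w$ on $\{w>t_0\}$. The same argument for $-w$ bounds it on $\{w<t_0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Let $\psi(z)=\log\int e^{z\cdot v}d\mu$, and let $\la\cdot\ra_z$ and $\Cov_z$ refer to the measure $e^{z\cdot v-\psi(z)}\mu$. Write $\psi=\phi+\chi$, with $\phi$ odd and $\chi$ even. Then $\la v\ra_{\pm z}=\nabla\phi\pm\nabla\chi$, so $|\nabla\phi|,|\nabla\chi|\le\sqrt a$. The marginal of $\la\cdot\ra$ on $\Omega$ is $\frac{1+m}2\la\cdot\ra_z+\frac{1-m}2\la\cdot\ra_{-z}$. Consequently
\begin{gather}
m=\tanh(h+\phi),\qquad u=\nabla\phi+m\nabla\chi,\qquad \Cov(\eps,v)=(1-m^2)\nabla\chi,\label{eq:id1}\\
\Cov(v)=\tfrac{1+m}2\nabla^2\psi(z)+\tfrac{1-m}2\nabla^2\psi(-z)+(1-m^2)\nabla\chi\otimes\nabla\chi .\label{eq:id2}
\end{gather}
The last identity in~\eqref{eq:id1} is also the starting point of~\cite{ABSY}.

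\smallskip\noindent\emph{Step 1: change of measure.}
By Jensen's inequality, $e^{|\psi|}\le\la e^{|z\cdot v|}\ra_0$, so $\|e^{|\psi|}\|_p\le K_p$ for all $p<\infty$. Let $\la\cdot\ra'$ denote $\la\cdot\ra_z$ or the marginal of $\la\cdot\ra$. At each point of $\Omega$, the density of $\la\cdot\ra'$ with respect to $\mu$ and its inverse thus have $L^p$ norms at most $K_p$. If $\Phi\ge0$ is a function of at most four replicas that does not depend on $z$, the inequalities of H\"older and Minkowski give
\begin{equation}\label{eq:compare}
K^{-1}\la\Phi\ra_0\le\E\la\Phi\ra'\le\|\la\Phi\ra'\|_p\le K_p\la\Phi\ra_0 .
\end{equation}
Similarly $\E e^{p|z\cdot u|}\le\E\la e^{p|z\cdot v|}\ra\le K_p$. Under any measure, the squared norm of the covariance matrix of a vector $w$ is the mean of the nonnegative function
\begin{equation}\label{eq:four}
\tfrac14\big((w^1-w^2)\cdot(w^3-w^4)\big)^2 .
\end{equation}
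Therefore~\eqref{eq:compare} proves~\eqref{eq:key1}, and it also gives $\|\nabla^2\psi\|_p\le K_p\zeta$. Put $\bar u=\E\nabla\phi$. Lemma~\ref{lem:meyer}, applied to $\phi-\bar u\cdot z$ and to $\chi-\E\chi$, now gives
\begin{equation}\label{eq:upper}
\|\phi-\bar u\cdot z\|_p+\|(\cL-1)\phi\|_p+\|\nabla\chi\|_p+\|\cL\chi\|_p+\|u-\bar u\|_p\le K_p\zeta .
\end{equation}

\smallskip\noindent\emph{Step 2: the residual.}
We have $e(b)=\tanh(h+\phi)-\tanh(h+\phi+r_b)$, where
\begin{equation}\label{eq:rb}
r_b=(z\cdot\nabla\phi-\phi)+m\,(z\cdot\nabla\chi-b).
\end{equation}
The odd and even parts of the identity $\tr\nabla^2\psi+|\nabla\psi|^2=a$ are
\[
\tr\nabla^2\phi=-2\nabla\phi\cdot\nabla\chi,\qquad \tr\nabla^2\chi=a-|\nabla\phi|^2-|\nabla\chi|^2 .
\]
For $b=a-|u|^2$, formula~\eqref{eq:rb} therefore becomes
\begin{equation}\label{eq:rhat}
\hat r=(\cL-1)\phi+m\cL\chi-2(1-m^2)\nabla\phi\cdot\nabla\chi-m(1-m^2)|\nabla\chi|^2 .
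\end{equation}
Together with~\eqref{eq:upper}, this proves the upper bound in~\eqref{eq:key2}. Only lower bounds remain, so we assume $\zeta>0$ from now on.

\smallskip\noindent\emph{Step 3: proof of~\eqref{eq:key3}.}
Let $y=v^1-v^2$. Then $e^{2\chi}=\la e^{z\cdot y}\ra_0$ and $\la y\cdot\Sigma y\ra_0=2\zeta^2$. Hence
\[
2\zeta^2\le\la e^{|y|^2/2}\,y\cdot\Sigma y\ra_0=\E\big[\nabla e^{2\chi}\cdot\Sigma z\big]
\le2\|(1-m^2)\nabla\chi\|_2\,\|e^{2\chi}\cosh^2(h+\phi)\|_4\,\|\Sigma z\|_4 .
\]
The last two factors are at most $K$ and $2\zeta$. This proves~\eqref{eq:key3}, and also $\|\nabla\chi\|_2\ge\zeta/K$.

\smallskip\noindent\emph{Step 4: reflection.}
Let $\check m=m(-z)=\tanh(h-\phi)$. For a constant $b$, and also for $b=a-|u|^2$,
\begin{gather*}
|r_b|\le|\sinh r_b|=|e(b)|\cosh(h+\phi)\cosh(z\cdot u+h-bm),\\
m+\check m=\frac{\sinh 2h}{\cosh(h+\phi)\cosh(h-\phi)} .
\end{gather*}
Since $h>0$, the moment bounds of Step 1 and H\"older's inequality give, in both cases,
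\begin{equation}\label{eq:reflect}
\Big\|\frac{r_b(z)+r_b(-z)}{m+\check m}\Big\|_{3/2}\le K\|e(b)\|_2 .
\end{equation}
For $b=a-|u|^2$, by~\eqref{eq:rhat}, the function inside the norm is $f=\cL\chi+V\cdot\nabla\chi$, where
\[
V=2(m-\check m)\nabla\phi-(1-m^2+m\check m-\check m^2)\nabla\chi,\qquad |V|\le6\sqrt a .
\]
Lemma~\ref{lem:drift} and Step 3 give $\|f\|_2\ge\zeta/K$, while~\eqref{eq:upper} gives $\|f\|_4\le K\zeta$. Thus $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge\zeta/K$. With~\eqref{eq:reflect}, this completes the proof of~\eqref{eq:key2}.

\smallskip\noindent\emph{Step 5: proof of~\eqref{eq:key4}.}
Let $b$ be constant and put $\tau=\|e(b)\|_2$. Since $\zeta\le a$, we may assume that $\tau$ is smaller than any given positive constant depending on $h$ and $B$. By~\eqref{eq:rb}, the function in~\eqref{eq:reflect} is now $z\cdot\nabla\chi-b$. Therefore
\[
W:=2e^{2\chi}(z\cdot\nabla\chi-b)=\la(z\cdot y-2b)e^{z\cdot y}\ra_0
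\]
satisfies $\|W\|_{4/3}\le K\tau$. For a tensor $T$ of order $k$, integration by parts gives $T\cdot\E\nabla^kW=\E WP_T$, where $P_T$ is a polynomial in the $k$-th Wiener chaos. By hypercontractivity, $\|P_T\|_4\le3^{k/2}\sqrt{k!}\,|T|$. Computing $\E\nabla^kW$ from the formula for $W$, we obtain
\begin{equation}\label{eq:chaos}
\big|\la(k+|y|^2-2b)\,e^{|y|^2/2}\;T\cdot y^{\otimes k}\ra_0\big|\le K_k\tau|T| .
\end{equation}
First fix an even $k\ge2B+1$, so that the weight in~\eqref{eq:chaos} is at least one. Put $\bar v=\la v\ra_0$ and $x=v-\bar v$. The choices $T=\Sigma^{\otimes k/2}$ and $T=\bar v^{\otimes k}$, followed by Jensen's inequality, give
\[
\zeta^{k/2}\le K\tau,\qquad \la(\bar v\cdot x)^k\ra_0\le K\tau .
\]
In particular $\zeta$ is small. Write $|y|^2-2b=2c-2Z$, where
\[
c=a-|\bar v|^2-b,\qquad Z=x^1\cdot x^2+\bar v\cdot x^1+\bar v\cdot x^2 .
\]
Since $\la(x^1\cdot x^2)^2\ra_0=\zeta^2$, we get
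\[
\la|Z|\ra_0\le\zeta+K\tau^{1/k},\qquad \la1_{|Z|>1/4}\ra_0\le K(\zeta^2+\tau).
\]
Next, the case of order zero in~\eqref{eq:chaos} gives $|c|\le K(\tau+\la|Z|\ra_0)\le1/4$. Hence $2+|y|^2-2b\ge1$ on $\{|Z|\le1/4\}$. Finally, use~\eqref{eq:chaos} with the tensor $T=\Sigma$ of order two. As $0\le y\cdot\Sigma y\le4a\zeta$, it gives
\[
K\tau\zeta\ge\la y\cdot\Sigma y\ra_0-K\zeta\la1_{|Z|>1/4}\ra_0\ge2\zeta^2-K\zeta(\zeta^2+\tau).
\]
Since $\zeta$ is small, we conclude that $\zeta\le K\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
In this subsection $K$ may depend on the whole model, and $\asymp$ denotes equality up to such constants. Introduce the function of four replicas
\[
f_s:=\tfrac12\big(R^{(s)}_{13}-R^{(s)}_{14}-R^{(s)}_{23}+R^{(s)}_{24}\big).
\]
It satisfies
\begin{equation}\label{eq:gram}
\nu(f_sf_t)=\delta_{st}\ge0,
\end{equation}
so $\delta_{st}^2\le\delta_{ss}\delta_{tt}$. It follows that $\delta_N\asymp\sum_t\delta_{tt}$ and $Y_s^2\asymp\sum_{t\sim s}\delta_{tt}$. When $s\sim s$, the omission of the index $i$ from $Y_s^2$ is harmless: average over $i\in I_s$, and note that each pair $j,k\in I_s$ occurs for at least $|I_s|-2$ values of $i$.

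By Corollary~\ref{cor:key},
\[
\sum_{t\sim s}\delta_{tt}\le K\sum_jS_{ij}\E C_{ij}^2\le K\sum_{t\sim s}\delta_{st}
\le K\delta_{ss}^{1/2}\Big(\sum_{t\sim s}\delta_{tt}\Big)^{1/2}.
\]
We have obtained the Harnack type inequality
\begin{equation}\label{eq:harnack}
\delta_{tt}\le K\delta_{ss}\qquad\text{whenever }s\sim t .
\end{equation}
As the graph is connected, $\delta_{ss}\asymp Y_s^2\asymp\delta_N$ for every $s$. Corollary~\ref{cor:key} now gives $\hE_s\asymp\delta_N$ and the lower bounds on $\cE_s(b)$. In the cavity at $i$ we have $\E C_{ii}^2=\E\sech^4(h+\phi)\ge1/K$, so $\delta_N\ge1/(KN)$.

For the upper bound on $\cE_s(b_s)$ we need the stability of~\eqref{eq:rs}. Let $\cT(x)_s=F((Ax)_s)$. Note that $|F'|\le1$, because $\frac12(\tanh^2)''=3\sech^4-2\sech^2$.

\begin{lem}\label{lem:fixed}
The map $\cT$ has a unique fixed point $q\in[0,1]^\sS$, and $|x-q|\le K|x-\cT(x)|$ for all $x\in[0,1]^\sS$.
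\end{lem}

\begin{proof}
For $t>0$ and $X=h+\eta\sqrt t$,
\[
tF'(t)=\E(X-h)\tanh X\sech^2X\le\E X\tanh X\sech^2X<F(t).
\]
This is the computation behind the Lata{\l}a-Guerra lemma~\cite[Proposition 1.3.8]{Tal}. Next, the function $\sqrt{2\pi t}\,F(t)=\int\tanh^2(y)e^{-(y-h)^2/2t}dy$ is increasing, so $tF'(t)\ge-F(t)/2$. By compactness there is $c\in(0,1)$ such that $F\ge c$ and $|tF'|\le(1-c)F$ on $[0,\max_s(A\one)_s]$.

Thus $\cT$ maps $[0,1]^\sS$ into $[c,1]^\sS$, and it is a $(1-c)$-contraction of $(0,1]^\sS$ for the metric $\operatorname{dist}(x,x')=\max_s|\log(x_s/x'_s)|$. So it has a unique fixed point, and $c\operatorname{dist}(x,q)\le\operatorname{dist}(x,\cT(x))$. If $|x-\cT(x)|\le c/2$, then $x\in[c/2,1]^\sS$, where this metric is equivalent to the Euclidean one. Otherwise the claimed bound is trivial.
\end{proof}

Let $\hat q=\la R_{12}\ra$. We claim that
\begin{equation}\label{eq:qhat}
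\E|\hat q-q|^2\le K\delta_N .
\end{equation}
Let $\E_i$ be the expectation over $(J_{ij})_j$, and put $P_i=1-\E_i$. In the cavity at $i\in I_s$ we have $\E\zeta^2\le K\delta_N$ and $|u|^2=(A\hat q)_s+O(1/N)$. By~\eqref{eq:upper}, $|\E_im_i^2-F(|\bar u|^2)|\le K\zeta$ and $\E|u-\bar u|^2\le K\delta_N$. Hence
\begin{equation}\label{eq:cond}
\E\big(\E_im_i^2-\cT(\hat q)_s\big)^2\le K\delta_N .
\end{equation}
The $P_i$ are commuting orthogonal projections. So $\E(P_im_i^2)(P_jm_j^2)=\E(P_jm_i^2)(P_im_j^2)$, and
\begin{equation}\label{eq:proj}
\E\Big(\sum_{i\in I_s}P_im_i^2\Big)^2\le\sum_{i,j}\E(P_im_j^2)^2\le4\sum_{i,j}\E(P_im_j)^2 .
\end{equation}
For $j\ne i$, the magnetization $m_j$ lies between $\la\sigma_j\ra_z$ and $\la\sigma_j\ra_{-z}$, which have the same mean over $z$. By the Poincar\'e inequality, and then by~\eqref{eq:compare} and~\eqref{eq:four} with $w=(\sigma_j)_{j\ne i}$,
\[
\sum_{j\ne i}\E(P_im_j)^2\le2\sum_{j,k\ne i}S_{ik}\E\Cov_z(\sigma_j,\sigma_k)^2\le\frac KN\sum_{j,k}\E C_{jk}^2=KN\delta_N .
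\]
Thus~\eqref{eq:proj} is at most $KN^2\delta_N+4N\le KN^2\delta_N$. With~\eqref{eq:cond} this gives $\E|\hat q-\cT(\hat q)|^2\le K\delta_N$, and Lemma~\ref{lem:fixed} proves~\eqref{eq:qhat}. Since
\begin{equation}\label{eq:twob}
|e_i(b_s)-e_i(\hat b_i)|\le|(A(\hat q-q))_s|+O(1/N),
\end{equation}
we conclude that $\cE_s(b_s)\le K\delta_N$.

Finally, $\delta_{ss}=\nu(f_s^2)\le4\nu((R^{(s)}_{12}-q_s)^2)$, and
\begin{equation}\label{eq:thermal}
\nu\big((R^{(s)}_{12}-\hat q_s)^2\big)=|I_s|^{-2}\sum_{i,j\in I_s}\E(C_{ij}^2+2m_im_jC_{ij})\le3\delta_{ss}^{1/2}.
\end{equation}
Together with~\eqref{eq:qhat}, these prove the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:local}}
For Theorems~\ref{thm:local} and~\ref{thm:main} it suffices to work along a subsequence on which $(R_{\ell\ell'})_{\ell<\ell'\le4}$ converges in law under $\nu$. Write $\E_\infty$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the expectation, the $L^2$ norm and the essential supremum norm under the limit law. Put
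\[
D_s=\|R^{(s)}_{12}-q_s\|_\infty,\qquad M_s=\|f_s\|_\infty,\qquad
\gamma_s=\E\sech^4\big(h+\eta\sqrt{(Aq)_s}\big).
\]
Note that $D_s,M_s\le2$. By~\eqref{eq:gram}, for $i\in I_s$,
\begin{equation}\label{eq:limits}
Y_s\to\|(Af)_s\|,\qquad \sum_jS_{ij}\E C_{ij}^2\to\E_\infty f_s(Af)_s .
\end{equation}
The overlaps need not concentrate. We therefore prove cavity inequalities that hold on the whole support of their limit law.

\begin{lem}\label{lem:support}
There is an absolute constant $K_0$ such that, for every $s\in\sS$,
\begin{gather}
D_s\le8(AD)_s,\label{eq:s1}\\
\|f_s-\gamma_s(Af)_s\|_\infty\le K_0(AD)_s^2,\label{eq:s2}\\
D_s\le2\sqrt{\gamma_s}\,(AD)_s+(AM)_s+K_0(AD)_s^2 .\label{eq:s3}
\end{gather}
\end{lem}

\begin{proof}
In the cavity at $i\in I_s$, replace $z\cdot v$ by $\sqrt t\,z\cdot v+\sqrt{(1-t)(Aq)_s}\,\eta$, and call the resulting averaged Gibbs measure $\nu_t$. Thus $\nu_1=\nu$. Put
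\[
Q_{\ell\ell'}=v^\ell\cdot v^{\ell'}-(Aq)_s=(A(R_{\ell\ell'}-q))_s+O(1/N).
\]
For a function $U$ of $n$ replicas, Gaussian integration by parts gives, as in~\cite[Section 1.6]{Tal}, the formula $\frac{d}{dt}\nu_t(U)=\nu_t(U\,\Xi_n)$. Here
\[
\Xi_n=\sum_{\ell<\ell'\le n}\eps_\ell\eps_{\ell'}Q_{\ell\ell'}-n\sum_{\ell\le n}\eps_\ell\eps_{n+1}Q_{\ell,n+1}+\frac{n(n+1)}2\eps_{n+1}\eps_{n+2}Q_{n+1,n+2}.
\]
Let $\Phi$ be a continuous, strictly positive function of the overlaps of the first $n$ replicas, where $n\in\{2,4\}$. We evaluate it with the spin $i$ omitted from the overlaps, which changes it by $o(1)$. Define $[U]_t=\nu_t(\Phi U)/\nu_t(\Phi)$. Then
\begin{equation}\label{eq:deriv}
\tfrac{d}{dt}[U]_t=[U\,\Xi_n]_t-[U]_t[\Xi_n]_t .
\end{equation}
Since $\Xi_n$ is bounded, Gronwall's inequality shows that an event of the replicas with vanishing $\nu$-probability has vanishing probability under $[\,\cdot\,]_t$, uniformly in $t$. Hence $[Q_{\ell\ell'}^2]_t\le(AD)_s^2+o(1)$ for $\ell\ne\ell'$. Applying~\eqref{eq:deriv} again, with $n+2$ replicas, we find that for $|U|\le2$
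\begin{equation}\label{eq:taylor}
[U]_1=[U]_0+[U\,\Xi_n]_0-[U]_0[\Xi_n]_0+O\big((AD)_s^2\big)+o(1),
\end{equation}
with an absolute implied constant. Under $[\,\cdot\,]_0$ the $\eps_\ell$ are independent of the other spins. Given $\eta$, they are i.i.d.\ with mean $\tanh(h+\eta\sqrt{(Aq)_s})$.

Take $n=2$ and $U=\eps_1\eps_2$. Then $[U]_0=q_s$. By symmetry between the sites of $I_s$, $[U]_1\to\E_\infty\Phi R^{(s)}_{12}/\E_\infty\Phi$. The absolute values of the coefficients in $\Xi_2$ add up to $8$. So~\eqref{eq:deriv} and the Cauchy-Schwarz inequality give
\[
|\E_\infty\Phi\,(R^{(s)}_{12}-q_s)|\le8(AD)_s\E_\infty\Phi .
\]
As $\Phi$ is arbitrary, this proves~\eqref{eq:s1}.

For the same $U$, and with $p=1-q_s$, the first order term in~\eqref{eq:taylor} equals
\[
(1-q_s^2)[Q_{12}]_0-2pq_s[Q_{13}+Q_{23}]_0+3(\gamma_s-p^2)[Q_{34}]_0 .
\]
We have $[Q_{13}]_0=[Q_{14}]_0$. Moreover, $Q_{12}-Q_{14}-Q_{23}+Q_{34}$ equals $2(Af)_s+O(1/N)$ with the replicas $2$ and $3$ exchanged. As $4pq_s\le1$, the first order term differs by at most $(AM)_s+o(1)$ from
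\[
p^2[Q_{12}]_0+(3\gamma_s-2p-p^2)[Q_{34}]_0 .
\]
Since $p^2\le\gamma_s\le p$, we have
\[
p^2+|3\gamma_s-2p-p^2|=\max\{3\gamma_s-2p,\ 2p+2p^2-3\gamma_s\}\le2\sqrt{\gamma_s}.
\]
This proves~\eqref{eq:s3}.

Finally take $n=4$ and $U=\frac12(\eps_1-\eps_2)(\eps_3-\eps_4)$. Then $[U]_0=0$ and $[U]_1\to\E_\infty\Phi f_s/\E_\infty\Phi$. For $\ell<\ell'$, the mean $[U\eps_\ell\eps_{\ell'}]_0$ vanishes unless $\ell\in\{1,2\}$ and $\ell'\in\{3,4\}$. The first order term is thus
\[
\tfrac12\gamma_s[Q_{13}-Q_{14}-Q_{23}+Q_{24}]_0=\gamma_s[(Af)_s]_1+O\big((AD)_s^2\big)+o(1),
\]
where we used~\eqref{eq:deriv} once more. This proves~\eqref{eq:s2}.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:local}, iterating~\eqref{eq:s1} gives $8(AD)_s\le2(8\alpha)^d$. Also $\|(Af)_s\|\le2(AD)_s$. Corollary~\ref{cor:key} and~\eqref{eq:limits} now give the bound on $\hE_s$. By~\eqref{eq:twob} and Jensen's inequality,
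\begin{equation}\label{eq:det}
\cE_s(b_s)\le2\hE_s+2(AD)_s^2+o(1),
\end{equation}
which gives the bound on $\cE_s(b_s)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
In this subsection, $K$ and the depths $d_0,d_1$ depend only on $h,\kappa,\kappa_0$. We set $D_{L+1}=M_{L+1}=f_{L+1}=0$. For $1\le d\le L$ we have $(Aq)_d\le1/8$, so $\gamma_d\ge\gamma_-$ for some $\gamma_-=\gamma_-(h)>0$. Put
\[
\Pi_d:=\prod_{j=1}^d\gamma_j\kappa .
\]
We shall solve the linear recursion~\eqref{eq:s2}. Steps 1 and 2 show that its error term is much smaller than its solution.

\smallskip\noindent\emph{Step 1: an upper bound on the error term.} We claim that
\begin{equation}\label{eq:err}
(AD)_d^2\le K(2/5)^d\,\Pi_d,\qquad1\le d\le L .
\end{equation}
Consider nonnegative numbers $X_d$ with $X_{L+1}=0$. Suppose that $X_d\le x_d(AX)_d$ for $d_0\le d\le L$, where $0\le x_d\alpha\le1$. Then, in this range of $d$,
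\begin{equation}\label{eq:ratio}
X_d\le\frac{x_d\kappa}{1-x_d(\alpha-\kappa)}X_{d-1}\le X_{d-1}.
\end{equation}
This follows by downward induction, since $X_{d+1}\le X_d$ gives $(AX)_d\le\kappa X_{d-1}+(\alpha-\kappa)X_d$.

By~\eqref{eq:s1} we may take $X=D$, $x_d=8$ and $d_0=1$. Since $8\alpha<1$, we get $D_d\le2\vartheta^d$ with $\vartheta=8\kappa/(1-8\alpha+8\kappa)<1$. Next take $X_d=D_d+\gamma_-^{-1/2}M_d$. By~\eqref{eq:s2}, \eqref{eq:s3} and the inequality $\sqrt{\gamma_-}+\gamma_d\le2\sqrt{\gamma_d}$,
\[
X_d\le\big(2\sqrt{\gamma_d}+K(AD)_d\big)(AX)_d .
\]
So~\eqref{eq:ratio} applies with $x_d=2.1\sqrt{\gamma_d}$ once $d_0$ is large. Using $\alpha<1/8$, we obtain
\[
X_d^2\le\frac{4.41\,\kappa}{(0.7375+2.1\kappa)^2}\,\gamma_d\kappa\,X_{d-1}^2\le\frac25\gamma_d\kappa\,X_{d-1}^2,\qquad d_0\le d\le L .
\]
Indeed, the fraction increases on $0\le\kappa\le1/16$ and is below $0.37$ at the right endpoint. This proves~\eqref{eq:err}.

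\smallskip\noindent\emph{Step 2: a rough lower bound on the solution.} We claim that
\begin{equation}\label{eq:rough}
\|f_d\|\ge K^{-1}\|f_{d-1}\|\quad(1\le d\le L),\qquad
\|f_d\|\ge\tfrac12\gamma_d\kappa\|f_{d-1}\|\quad(d_1\le d\le L).
\end{equation}
Fix $d$ and put $Y=\|(Af)_d\|$ and $\xi=(AD)_d\le1$. The inner products in~\eqref{eq:gram} are nonnegative, so $Y\ge\kappa\|f_{d-1}\|$. In the cavity at $i\in I_d$, \eqref{eq:limits} gives
\begin{equation}\label{eq:cs}
\lim_N\E|\Cov(v)|^2=Y^2,\qquad \lim_N\E|\Cov(\eps,v)|^2\le\|f_d\|\,Y .
\end{equation}
The first claim now follows from Corollary~\ref{cor:key}. For the second it suffices to prove
\begin{equation}\label{eq:deep}
\lim_N\E|\Cov(\eps,v)|^2\ge\big((1-4\alpha)\gamma_d-K\sqrt\xi\big)Y^2,
\end{equation}
because $1-4\alpha>1/2$, and $\xi$ is small for large $d$ by Step 1.

By the definition of $\xi$ and~\eqref{eq:compare}, the mean of $(|Q_{12}|-\xi)_+$ tends to zero under each of $\nu$, $\E\la\cdot\ra_0$ and $\E\la\cdot\ra_z$. Let $x=v-\la v\ra_z$. Then $x^1\cdot x^2$ is the average of $Q_{12}-Q_{14}-Q_{23}+Q_{34}$ over the replicas $3$ and $4$. Hence $\E\la(|x^1\cdot x^2|-4\xi)_+\ra_z\to0$, and the same holds with $z$ replaced by $0$. Second and third cumulants are central moments, so $|\nabla^k\psi|^2=\la(x^1\cdot x^2)^k\ra_z$ for $k=2,3$. Also $\E|\nabla^2\psi|^2\le K\E\zeta^2\le KY^2+o(1)$. It follows that
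\begin{equation}\label{eq:third}
\E(\zeta-4\xi)_+\to0,\qquad \E|\nabla^3\psi|^2+\E\zeta^4\le K\xi Y^2+o(1).
\end{equation}
Write $\cO$ for any term whose $L^2$ norm is at most $K\sqrt\xi\,Y+o(1)$. Let $\bar\Sigma=\E_i\nabla^2\psi$, so that $|\bar\Sigma|\le K\zeta$. The Poincar\'e inequality gives $\nabla^2\psi(\pm z)=\bar\Sigma+\cO$. A second application gives $\nabla\chi=\bar\Sigma z+\cO$. By~\eqref{eq:upper} and~\eqref{eq:third}, both $|\nabla\chi|^2$ and $(\phi-\bar u\cdot z)\bar\Sigma z$ are $\cO$. Thus~\eqref{eq:id1} and~\eqref{eq:id2} give
\begin{equation}\label{eq:approx}
\Cov(v)=\bar\Sigma+\cO,\qquad \Cov(\eps,v)=\sech^2(h+\bar u\cdot z)\,\bar\Sigma z+\cO .
\end{equation}
The function $G=\sech^4$ satisfies $G''=(16\tanh^2-4\sech^2)G\ge-4G$. Integrating by parts,
\begin{align*}
\E_iG(h+\bar u\cdot z)|\bar\Sigma z|^2
&=|\bar\Sigma|^2\E_iG(h+\bar u\cdot z)+|\bar\Sigma\bar u|^2\E_iG''(h+\bar u\cdot z)\\
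&\ge(1-4|\bar u|^2)\,|\bar\Sigma|^2\E_iG(h+\bar u\cdot z).
\end{align*}
Here $|\bar u|^2\le\alpha+o(1)$, and $\E_iG(h+\bar u\cdot z)$ is a Lipschitz function of $|\bar u|^2$. Since $|u|^2-(Aq)_d=\la Q_{12}\ra$, we have by~\eqref{eq:upper}
\[
\big||\bar u|^2-(Aq)_d\big|\le K\zeta+\E_i\la|Q_{12}|\ra .
\]
The right side is at most $K\xi$, up to a bounded term that tends to zero in probability. So $\E_iG(h+\bar u\cdot z)\ge\gamma_d-K\xi$ in the same sense. With~\eqref{eq:approx} and the first limit in~\eqref{eq:cs}, this proves~\eqref{eq:deep}.

\smallskip\noindent\emph{Step 3: the linear recursion.} Define $\theta_{L+1}=0$ and
\[
\theta_d=\Psi(\gamma_d,\theta_{d+1}),\qquad\Psi(x,y):=\frac{x\kappa}{1-x\kappa_0-x\kappa y}.
\]
On $[0,1]^2$ the denominator is at least $7/8$, and $0\le\Psi\le1/14$, $|\partial_x\Psi|\le1$, $|\partial_y\Psi|\le1/2$. By~\eqref{eq:theta}, $\theta=\Psi(\gamma,\theta)$. Since $|F'|\le1$, we have $|q_d-q_*|\le|(Aq)_d-\alpha q_*|$. Summing over $d$ gives $(1-\alpha)\sum_{d=1}^L|q_d-q_*|\le2\kappa$. It follows that $\sum_d|\gamma_d-\gamma|\le K$, and then that $\sum_d|\theta_d-\theta|\le K$. As $\theta_d\ge\gamma_d\kappa\ge1/K$, we conclude that
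\begin{equation}\label{eq:prod}
\Pi_d\le\theta_1\cdots\theta_d,\qquad K^{-1}\theta^d\le\theta_1\cdots\theta_d\le K\theta^d .
\end{equation}
The definition of $\theta_d$ gives the identity
\[
f_d-\theta_df_{d-1}=\theta_d(f_{d+1}-\theta_{d+1}f_d)+\frac{\theta_d}{\gamma_d\kappa}\big(f_d-\gamma_d(Af)_d\big).
\]
Iterate it up to the index $L$, and use $\theta_d\le1$, $\theta_d/(\gamma_d\kappa)\le8/7$, \eqref{eq:s2} and~\eqref{eq:err}. The result is
\begin{equation}\label{eq:first}
\|f_d-\theta_df_{d-1}\|\le K(2/5)^d\,\Pi_d .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
Divide~\eqref{eq:first} by $\theta_1\cdots\theta_d$ and sum over $d$. Since $\|f_0\|\le1$, \eqref{eq:prod} gives $\|f_d\|\le K\theta^d$, and so $\|(Af)_d\|\le K\theta^d$. Corollary~\ref{cor:key} and~\eqref{eq:limits} prove the first bound in part (1). The second follows from~\eqref{eq:det}, \eqref{eq:err} and~\eqref{eq:prod}.

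In part (2) we have $\|f_0\|\ge\sqrt\omega$, so~\eqref{eq:rough} gives $\|f_{d-1}\|\ge K^{-1}\sqrt\omega\,2^{-d}\Pi_d$. Inserting this into~\eqref{eq:first}, we get
\[
\|f_d\|\ge\theta_d\|f_{d-1}\|\big(1-K\omega^{-1/2}(4/5)^d\big).
\]
Use this inequality when the last factor is at least $1/2$, and use~\eqref{eq:rough} for the bounded number of smaller $d$. The product of these factors is bounded below, so $\|f_d\|\ge c\,\theta^d$ by~\eqref{eq:prod}. Finally $\lim_NY_d\ge\kappa\|f_{d-1}\|$, and Corollary~\ref{cor:key} with $B=1$ proves both lower bounds.\qed

\subsection{Proof of Proposition~\ref{prop:frozen}}
The proof is a positive temperature version of the classical observation that a stable state cannot have too many small local fields~\cite{PP}. Let $\Theta\ge1$, $n=|I_0|$, and
\[
p=\frac1n\sum_{i\in I_0}C_{ii},\qquad X=\frac1n\sum_{i,j\in I_0}J_{ij}C_{ij}.
\]
In the cavity at $i\in I_0$, for large $N$, the function $\phi$ is odd and $\sqrt{3\Theta}$-Lipschitz. Gaussian isoperimetry gives $\Prob(|\phi|\le1)\ge\Prob(|\eta|\le(3\Theta)^{-1/2})$. Since $C_{ii}=\sech^2(h+\phi)$, there is $c_1=c_1(h)>0$ such that
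\begin{equation}\label{eq:soft}
\E p^2\ge(\E p)^2\ge c_1/\Theta .
\end{equation}
A direct computation gives $\partial C_{ij}/\partial J_{ij}=C_{ii}C_{jj}-C_{ij}^2$. By Gaussian integration by parts,
\begin{equation}\label{eq:energy}
\E X=\Theta(\E p^2-\delta_{00})+o(1).
\end{equation}

On the other hand, let $y\in\{0,\pm1\}^{I_0}$ be the restriction of $(\sigma^1-\sigma^2)/2$ to $I_0$, and put $\varrho=|y|^2/n=(1-R^{(0)}_{12})/2$. Then $X=2\la y\cdot Jy\ra/n$. For a given $\varrho>0$ there are at most $(2e/\varrho)^{\varrho n}$ vectors $y$, and each has $\Var(y\cdot Jy)\le3\Theta n\varrho^2$. The expected maximum of $y\cdot Jy$ over them is at most
\[
n\sqrt{6\Theta\varrho^3\log(2e/\varrho)}\le Kn\sqrt\Theta\,\varrho^{4/3},
\]
with $K$ absolute. By Gaussian concentration and a union bound over the values of $\varrho$, we get $\E\max_y(y\cdot Jy-Kn\sqrt\Theta\,\varrho^{4/3})=o(n)$. Hence, by Jensen's inequality and~\eqref{eq:thermal},
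\begin{equation}\label{eq:sparse}
\E X\le K\sqrt\Theta\,\nu(\varrho^2)^{2/3}+o(1)\le K\sqrt\Theta\,\big(\E p^2+3\delta_{00}^{1/2}\big)^{2/3}+o(1).
\end{equation}
Suppose that $\delta_{00}^{1/2}\le\frac12\E p^2$ along a subsequence. Then~\eqref{eq:energy} and~\eqref{eq:sparse} give $\E p^2\le K\Theta^{-3/2}+o(1)$ along it. This contradicts~\eqref{eq:soft} when $\Theta\ge\Theta_0(h)$. Therefore $\delta_{00}\ge c_1^2/(4\Theta^2)$ for all large $N$.\qed

\end{document}
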